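# The number of classes needed for maximum dispersion in dense graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many classes a vertex partition needs if, for every $s$, some union of classes is to solve the dispersion problem of size $s$ with additive error $\eta n^2$. For weights in $[0,1]$ we prove that $2^{O(\eta^{-4/5})}$ classes suffice. If the vertices come in $d$ groups with separate quotas, where $d$ is fixed, the exponent $4/5$ becomes $8/5$ for $d=2$ and $2$ for $d\ge 3$. Each bound on the logarithm of the number of classes is optimal up to a power of $\log(1/\eta)$, even for unweighted graphs.

*Keywords:* Dispersion problem; Densest subgraph; Weak regularity lemma

## 1. Introduction

Let $G=(V,E,\omega)$ be a graph on $n$ vertices with edge weights in $[0,1]$, and let $\operatorname{disp}(S)$ be the total weight of the edges inside $S\subseteq V$. The dispersion problem asks for a set of $s$ vertices maximizing $\operatorname{disp}$. More generally, suppose that $V$ is divided into groups $A_1,\dots,A_d$, possibly empty, and that integer quotas $0\le s_g\le |A_g|$ are given. A set $S$ is *feasible* for $s=(s_1,\dots,s_d)$ if $|S\cap A_g|\le s_g$ for all $g$. We write $\operatorname{opt}(s)$ for the largest dispersion of a feasible set. The original problem is the case $d=1$.

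Arora, Karger and Karpinski [4] gave an approximation scheme for dense instances. Czygrinow [6] obtained additive error $\eta n^2$ in time $O(n^{2.4})$, for bounded integer weights, by computing a Szemerédi partition and trying the unions of its classes. His partition is computed without looking at $s$, so one partition serves all sizes. We ask how many classes this property requires by itself.

Call a partition of $V$ *$\eta$-sufficient* if for every $s$ some feasible union $U$ of its classes satisfies
$$\operatorname{disp}(U)\ge \operatorname{opt}(s)-\eta n^2 .$$
Let $t_d(\eta)$ be the least $t$ such that every weighted graph with $d$ groups has an $\eta$-sufficient partition with at most $t$ classes.

The partition used in [6] may have a tower-type number of classes [9], and this remains so when regularity is relaxed to a condition on degrees [8]. The weak regularity lemma of Frieze and Kannan [7] gives $t_d(\eta)\le 2^{O(\eta^{-2})}$. Conlon and Fox [5] proved that weak regular partitions can require $2^{\Omega(\eta^{-2})}$ classes. For $d=1$ one can instead overlay optimal sets of $O(1/\eta)$ evenly spaced sizes, which gives $2^{O(1/\eta)}$. We know of no earlier work on $t_d(\eta)$ beyond these immediate bounds. For one and for two groups, they do not give the right exponent.

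**Theorem 1.** *Let $\kappa_1=4/5$, $\kappa_2=8/5$, and $\kappa_d=2$ for $d\ge3$. For every $d$ there are $c,C>0$ such that, for all sufficiently small $\eta>0$,*
$$c\left(\frac{1}{\eta\log^3(1/\eta)}\right)^{\kappa_d}\le\ \log t_d(\eta)\ \le\ C\left(\frac1\eta\right)^{\kappa_d}.$$
*The lower bound is attained by arbitrarily large unweighted graphs, using only quotas with $\operatorname{opt}(s)\ge cn^2$.*

Thus one or two quotas can be served by far fewer classes than weak regularity needs, while three quotas cost essentially as much as approximating every cut. In the setting of [6], the small partition can be computed.

**Corollary 2.** *Fix $0<\eta<1$ and an integer $K$. Given a graph with weights in $\{1,\dots,K\}$, one can find in $O(n^{2.4})$ time a partition with $2^{O((K/\eta)^{4/5})}$ classes such that, for every $s$, some union $U$ of classes has $|U|\le s$ and $\operatorname{disp}(U)\ge\operatorname{opt}(s)-\eta n^2$.*

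The constant in the running time still depends on $\eta$ and $K$ through the regularity lemma. What improves is the size of the partition.

The exponents come from balancing two costs. Recording the degrees of a vertex into the relevant optimal sets, with precision $\gamma n$, takes about $\gamma^{-2}$ bits. An optimal set that cannot be recovered from this information turns out to be cheap to resize. By convexity, about $\sqrt\gamma\,\eta^{-d}$ such sets can stand in for all the others, at one bit each. For $d\le2$ the two costs agree at $\gamma=\eta^{2d/5}$.

Section 2 collects three lemmas on partitions. We prove the upper bound and Corollary 2 in Section 3, and the lower bound in Section 4.

## 2. Partitions and rounding

Put $\omega(u,v)=0$ for non-edges and for $u=v$. For $x,y\in\mathbb R^V$ let
$$\langle x,y\rangle=\frac1n\sum_v x_vy_v,\qquad \|x\|_2^2=\langle x,x\rangle,\qquad \|x\|_1=\frac1n\sum_v|x_v|,\qquad \sigma_g(x)=\frac1n\sum_{v\in A_g}x_v .$$
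Let $\omega_v=\omega(v,\cdot)$, and define $(Wx)_v=\langle\omega_v,x\rangle$ and $Q(x)=\frac12\langle x,Wx\rangle$. Then $\operatorname{disp}(S)=n^2Q(1_S)$ and
$$Q(x+z)=Q(x)+\langle Wx,z\rangle+Q(z). \tag{1}$$
For $x,y\in[0,1]^V$ we have $Wx\in[0,1]^V$ and $|Q(x)-Q(y)|\le\|x-y\|_1$.

Given a partition, let $\Pi$ be the orthogonal projection that averages a vector over each class. Call $u$ *balanced* if $\Pi u=0$. The *oscillation* of a vector is the largest difference between two of its entries in the same class. If $f$ has oscillation at most $\gamma$ and $u$ is balanced, then
$$|\langle f,u\rangle|\le\tfrac{\gamma}{2}\|u\|_1. \tag{2}$$

The lemmas of this section are versions of known tools. The first is a covering estimate of the kind proved by Zhang [12] and by Alon and Klartag [2].

**Lemma 3.** *Let $0<\gamma\le1$ and let $X\subseteq[0,1]^V$ be finite. There is a partition with $\exp\big(O(\gamma^{-2}\log(2+\gamma^2|X|))\big)$ classes on which $Wx$ has oscillation at most $\gamma$ for all $x\in X$.*

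**Proof.** For a vertex $v$ start with $p_v=0$. While some $x\in X$ has $|\langle\omega_v-p_v,x\rangle|>\gamma/2$, add $\pm\gamma x/2$ to $p_v$, using the sign of this inner product. Each step lowers $\|\omega_v-p_v\|_2^2$ by at least $\gamma^2/4$, so there are at most $T=\lceil4/\gamma^2\rceil$ steps.

Classify the vertices by the final value of $p_v$. The oscillations are then at most $\gamma$. The number of classes is at most $\binom{2|X|+T}{T}\le\big(e(1+2|X|/T)\big)^T$. $\square$

The second is a spectral form of the weak regularity lemma [7]. We prove it by randomized rounding, as used in [2].

**Lemma 4.** *For $0<\gamma\le1$ there is a partition with $2^{O(\gamma^{-2})}$ classes such that $\|Wu\|_2\le\gamma\|u\|_2$ for every balanced $u$.*

**Proof.** Put $\beta=\gamma/2$. The squares of the eigenvalues of $W$ sum to at most $1$. Let $\phi_1,\dots,\phi_D$ be orthonormal eigenvectors for the eigenvalues of absolute value greater than $\beta$, so $D\le\beta^{-2}$. If $n<D^2$, use singletons.

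Otherwise consider the points $w(v)=(\langle\omega_v,\phi_i\rangle)_{i\le D}$, which lie in the Euclidean unit ball of $\mathbb R^D$. Round all coordinates of all these points to adjacent multiples of $\beta$, independently and without bias. Let $e(v)$ be the error and put $M=\frac1n\sum_ve(v)e(v)^{\mathsf T}$. The diagonal entries of $M$ are at most $\beta^2$, and each other entry has second moment at most $\beta^4/n$. So for some outcome the off-diagonal part has Frobenius norm at most $\beta^2$, and $M$ has operator norm at most $2\beta^2$.

Classify the vertices by their rounded points. A rounded point has length at most $2$, so it equals $\beta z$ with $z\in\mathbb Z^D$ and $\sum|z_i|\le\sum z_i^2\le4\beta^{-2}$. There are $2^{O(\beta^{-2})}$ such points. For balanced $u$,
$$\sum_{i\le D}\langle Wu,\phi_i\rangle^2=\Big|\frac1n\sum_vu_vw(v)\Big|^2=\Big|\frac1n\sum_vu_ve(v)\Big|^2\le2\beta^2\|u\|_2^2 .$$
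The remaining eigenvectors contribute at most $\beta^2\|u\|_2^2$ to $\|Wu\|_2^2$. $\square$

The oscillation and norm bounds in Lemmas 3 and 4 are preserved under refinement. The third lemma adapts the exchange argument of [6, Lemma 6] to unequal classes.

**Lemma 5.** *Suppose that each class lies in one group and has at most $\varepsilon n$ vertices. If $y\in[0,1]^V$ is constant on classes, then some union $U$ of classes satisfies $\sigma_g(1_U)\le\sigma_g(y)$ for all $g$ and $Q(1_U)\ge Q(y)-(d+1)\varepsilon$.*

**Proof.** Write $p_C=|C|/n$. Suppose that $y$ is fractional on two classes $C,C'$ of one group. Let $z=1_C/p_C-1_{C'}/p_{C'}$, naming the classes so that $\langle Wy,z\rangle\ge0$. Replace $y$ by $y+\delta z$, where $\delta$ is the largest value that keeps it in $[0,1]^V$.

Then $\delta\le\min(p_C,p_{C'})$, and one of the two classes becomes integral. Since $Q(z)\ge-1$, the loss is at most $\delta^2$ by (1). Charging it to a class that became integral, we see that all such steps together lose at most $\sum_Cp_C^2\le\varepsilon$. At the end each group has at most one fractional class. Discarding these loses at most $d\varepsilon$. $\square$

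## 3. Construction of the partition

Put $\varepsilon=\eta/(2d+14)$. We may assume $n\ge1/\varepsilon$, since otherwise singletons will do. Call $s$ a *grid quota* if all its coordinates are multiples of $\lfloor\varepsilon n\rfloor$. Each coordinate then takes at most $3/\varepsilon$ values. For each grid quota let $x_s$ be the indicator of an optimal set with exactly $s_g$ vertices in $A_g$.

**Definition 6.** A vector $x\in[0,1]^V$ is *$\gamma$-flexible*, with group $g$ and slope $\lambda\in[0,1]$, if for every $\delta$ with $|\delta|\le\varepsilon/\gamma$ there is $y\in[0,1]^V$ that agrees with $x$ outside $A_g$ and satisfies
$$\sigma_g(y)=\sigma_g(x)+\delta,\qquad\|y-x\|_1=|\delta|,\qquad Q(y)\ge Q(x)+\lambda\delta-\varepsilon .$$

Until the proof of the upper bound, assume $d\le2$. Let $\gamma_j=2^j\varepsilon^{2d/5}$ for $0\le j\le j^*$, where $j^*$ is the first index with $\gamma_{j^*}\ge1$. The *level* of $x_s$ is the least $j\le j^*$ for which it is $\gamma_j$-flexible, if there is one.

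**Construction**

1. For each $j$, choose a set $X_j$ of vectors of level $j$ as in Lemma 8 below.
2. Take the partition of Lemma 4 with parameter $\gamma_0$. For each $j$, take the partition of Lemma 3 for $X_j$ with parameter $\gamma_j/2$.
3. Let $\mathcal P$ be the common refinement of these partitions, the groups, and the sets whose indicators lie in $X_0$.

We first show that a vector which is changed much by averaging must be flexible.

**Lemma 7.** *Consider a partition refining the groups, and let $x\in[0,1]^V$. If $Wx$ has oscillation at most $\gamma$ and $x$ is not $\gamma$-flexible, then $\|\Pi x-x\|_1\le2d\varepsilon/\gamma$.*

**Proof.** Suppose not. Then the restriction $z$ of $\Pi x-x$ to some group has $\|z\|_1>2\varepsilon/\gamma$. Write $z=z^+-z^-$ for its positive and negative parts. Since $z$ is balanced, both parts have the same $\|\cdot\|_1$-norm $\rho>\varepsilon/\gamma$. Also $x+z^+$ and $x-z^-$ lie in $[0,1]^V$.

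Put $\lambda=\langle Wx,z^+\rangle/\rho\in[0,1]$. By (2), $\langle Wx,z^-\rangle/\rho\le\lambda+\gamma$. Take $y=x+\delta z^+/\rho$ for $\delta\ge0$, and $y=x+\delta z^-/\rho$ for $\delta<0$. The entries of $y-x$ have one sign, so $Q(y-x)\ge0$. Now (1) gives $Q(y)\ge Q(x)+\lambda\delta-\gamma|\delta|$. Hence $x$ is $\gamma$-flexible, a contradiction. $\square$

Next we show that few flexible vectors represent all the others. The proof uses the classical square-root bound for approximating a convex function by its tangents; see [11].

**Lemma 8.** *For each $j$ there is a set $X_j$ of at most $48\cdot2^{j/2}\gamma_0^{-2}$ vectors of level $j$ with the following property. For every $x_s$ of level $j$ there are $x\in X_j$ and $y\in[0,1]^V$ such that*
$$\sigma_g(y)=s_g/n\ \text{ for all }g,\qquad\|y-x\|_1\le\varepsilon/\gamma_j,\qquad Q(y)\ge Q(x_s)-2\varepsilon .$$

**Proof.** Write $\gamma=\gamma_j\le2$ and $\ell=\varepsilon/\gamma\le1$. For each vector $x$ of level $j$, fix a group $g$ and a slope $\lambda$ as in Definition 6, and define the line
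$$L_x(t)=Q(x)+\lambda\big(t-\sigma_g(x)\big).$$
Cut $[0,1]$ into at most $2/\ell$ intervals of length at most $\ell$. Sort the vectors into bundles according to $g$, the interval $I$ containing $\sigma_g(x)$, and, if $d=2$, the quota of the other group. There are at most $d(3/\varepsilon)^{d-1}\cdot2\gamma/\varepsilon$ bundles.

Fix a nonempty bundle. For $t\in I$, let $M_t$ be a line of the bundle that is highest at $t$, and let $\lambda(t)$ be its slope. Then $\lambda(t)$ is nondecreasing, and
$$\psi(t)=(t-\inf I)/\ell+\lambda(t)$$
takes values in $[0,2]$. Cut $[0,2]$ into at most $4/\sqrt\gamma$ intervals of length at most $\sqrt\gamma$. From each nonempty preimage under $\psi$ choose a point $t'$, and put the vector belonging to $M_{t'}$ into $X_j$. In total,
$$|X_j|\le48\,\varepsilon^{-d}\sqrt\gamma=48\cdot2^{j/2}\gamma_0^{-2}.$$

Let $x_s$ be in the bundle, let $t=s_g/n$, and let $t'$ be the point chosen from the preimage containing $t$. Both terms of $\psi$ are nondecreasing, so $|t-t'|\le\ell\sqrt\gamma$ and $|\lambda(t)-\lambda(t')|\le\sqrt\gamma$. Since $M_t(t')\le M_{t'}(t')$,
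$$Q(x_s)-M_{t'}(t)\le M_t(t)-M_{t'}(t)\le\big(\lambda(t)-\lambda(t')\big)(t-t')\le\varepsilon .$$
Let $x\in X_j$ be the vector belonging to $M_{t'}$. Definition 6 with $\delta=t-\sigma_g(x)$ supplies $y$. $\square$

**Lemma 9.** *The partition $\mathcal P$ has $2^{O(\varepsilon^{-\kappa_d})}$ classes. For every grid quota $s$ there is $y'\in[0,1]^V$, constant on classes, with $\sigma_g(y')=s_g/n$ for all $g$ and $Q(y')\ge Q(x_s)-13\varepsilon$.*

**Proof.** Lemma 8 gives $\gamma_j^2|X_j|\le48\cdot2^{5j/2}$. By Lemmas 3 and 4,
$$\log|\mathcal P|=O\Big(\gamma_0^{-2}+|X_0|+\sum_j(j+1)4^{-j}\gamma_0^{-2}\Big)=O(\gamma_0^{-2})=O(\varepsilon^{-4d/5}).$$

Suppose first that $x_s$ has no level. The oscillation of $Wx_s$ is at most $1\le\gamma_{j^*}$, so Lemma 7 gives $\|\Pi x_s-x_s\|_1\le4\varepsilon$. Take $y'=\Pi x_s$.

Now let $x_s$ have level $j$, and take $x,y$ from Lemma 8. We claim that $\|\Pi x-x\|_1\le8\varepsilon/\gamma_j$. If $j=0$, then $\Pi x=x$ by Step 3. If $j\ge1$, then $x$ is not $\gamma_{j-1}$-flexible and $Wx$ has oscillation at most $\gamma_j/2=\gamma_{j-1}$, so Lemma 7 proves the claim.

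The balanced vector $u=\Pi y-y$ therefore satisfies
$$\|u\|_1\le\|\Pi x-x\|_1+2\|y-x\|_1\le10\varepsilon/\gamma_j .$$
The entries of $u$ and $y-x$ lie in $[-1,1]$, so $\|u\|_2^2\le10\varepsilon/\gamma_j$ and $\|y-x\|_2^2\le\varepsilon/\gamma_j$. By (1), (2) and Lemma 4,
$$|Q(\Pi y)-Q(y)|\le|\langle Wx,u\rangle|+|\langle y-x,Wu\rangle|+\tfrac12|\langle u,Wu\rangle|\le\big(\tfrac52+\sqrt{10}+5\big)\varepsilon<11\varepsilon .$$
Take $y'=\Pi y$. $\square$

**Proof of the upper bound in Theorem 1.** For $d\le2$ use the partition $\mathcal P$ above. For $d\ge3$ let $\mathcal P$ be the common refinement of the groups and the partition of Lemma 4 with $\gamma=\varepsilon$. Then for all $x\in[0,1]^V$,
$$|Q(\Pi x)-Q(x)|=\tfrac12|\langle\Pi x+x,W(\Pi x-x)\rangle|\le\varepsilon ,$$
so the conclusion of Lemma 9 holds in this case too.

Split the classes of $\mathcal P$ into pieces of at most $\varepsilon n$ vertices, adding at most $2/\varepsilon$ classes. Given any quota, round it down to a grid quota. This lowers the optimum by at most $d\varepsilon n^2$. Lemmas 9 and 5 now give a feasible union with total loss at most $(d+13+d+1)\varepsilon n^2=\eta n^2$. $\square$

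**Proof of Corollary 2.** We use the following facts from [6, Lemmas 6 and 7]. For fixed $\varepsilon>0$, the algorithm of [1] finds in $O(n^{2.4})$ time an equitable partition $V_1,\dots,V_t$, with $t$ bounded in terms of $\varepsilon$ and $K$, that has two properties. Write $w_{ij}$ for the average weight between $V_i$ and $V_j$, and put $D(S)=\sum_{i<j}w_{ij}|S\cap V_i||S\cap V_j|$. Then:

- $|D(S)-\operatorname{disp}(S)|=O(K^2\varepsilon n^2)$ for all $S$;
- for every $S$, some union $S'$ of classes has $|S'|\le|S|$ and $D(S')\ge D(S)-O(K\varepsilon n^2)$.

Trim the classes to size $\lfloor n/t\rfloor$ and put the removed vertices in one extra class. By exhaustive search, find a smallest $\eta/(2K)$-sufficient partition of the graph on $\{1,\dots,t\}$ with weights $w_{ij}/K$. Merge the trimmed classes accordingly. The upper bound of Theorem 1 bounds the number of resulting classes.

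Any union of trimmed classes can be replaced by a union of merged classes of no greater size, at a loss of at most $\eta n^2/2$ in $D$. The total loss is thus at most $\eta n^2/2+O(K^2\varepsilon n^2+Ktn)$. This is at most $\eta n^2$ when $\varepsilon$ is small and $n$ is large. Graphs of bounded order are handled by exhaustive search. $\square$

## 4. Lower bound

Since groups may be empty, it is enough to treat $d\le3$. We build a graph in which the quota selects one of $m$ *addresses*. The address determines which half of a special set of vertices an optimal solution should contain. Serving all $m$ addresses will require $2^{\Omega(m)}$ classes. The use of many almost independent cuts, each of strength $m^{-1/2}$, is in the spirit of [5]. The main task here is to make each cut necessary for some quota.

Let $r$ be a large power of two and let $N=r^5$. Define
$$(\mu,k)=\begin{cases}(r^{-3},\,r)&\text{if }d=1,\\(r^{-1},\,r^2)&\text{if }d=2,\\(1,\,1)&\text{if }d=3,\end{cases}\qquad m=\frac{kN^{d-1}}{\mu},\qquad b=\log_2m .$$
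In all three cases,
$$m=N^{\kappa_d},\qquad\frac{\mu}{\sqrt m}=\frac1N,\qquad\frac{\mu}{k^2}\ge\frac1N. \tag{3}$$

An address is a string $a\in\{0,1\}^b$. Read it as the concatenated binary expansions of integers $0\le p<1/\mu$, $\ 0\le j<k$ and $0\le q_2,\dots,q_d<N$. Put
$$\tau(a)=j/k,\qquad\nu_1(a)=4\mu p+\mu\tau(a),\qquad\nu_g(a)=q_g/N\quad(2\le g\le d).$$
These are linear forms in $a$. Each bit $i$ occurs in exactly one form $\nu_{g(i)}$, with a coefficient $\delta_i>0$, and $\sum_i\delta_i\le6$.

The vertices will have the following types $\alpha$, with masses $\pi_\alpha$. Here $1\le i,\theta\le b$ and $w\in\{0,1\}^b$, while $\xi$ ranges over the $2^m$ vectors $(\xi_w)_w$ with entries $\pm1$. The product $w\cdot a$ is taken over the integers.

| Type $\alpha$ | Mass $\pi_\alpha$ | Group | Form $L_\alpha(a)$ |
|---|---|---|---|
| root $o$ | $1$ | $1$ | |
| bit $i$ | $1/b$ | $1$ | |
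| counter $(w,\theta)$ | $1/(bm)$ | $1$ | $w\cdot a-\theta+\frac12$ |
| negation of $i$ | $3/(2b)$ | $1$ | $\frac12-a_i$ |
| copy of $i$ | $\delta_i$ | $g(i)$ | $a_i-\frac12$ |
| sign vector $\xi$ | $\mu2^{-m}$ | $1$ | |

Counters, negations and copies are called *gates*. The set $\Omega$ of types has total mass less than $12$. In this section, for $x\in\mathbb R^\Omega$, we write $\|x\|=\sum_\alpha\pi_\alpha|x_\alpha|$, we let $\sigma_g(x)$ be the sum of $\pi_\alpha x_\alpha$ over the types of group $g$, and we put $\sigma=\sum_g\sigma_g$. Forms in $a$ are evaluated at $x$ by using its bit coordinates $x_1,\dots,x_b$. Finally, let $v(x)=\sum_\xi\pi_\xi x_\xi-\mu/2$.

**Definition 10.** A vector $x\in[0,1]^\Omega$ *has address $a$* if $x_o=1$, its bit coordinates equal $a$, and each gate coordinate $x_\alpha$ is $1$ when $L_\alpha(a)>0$ and $0$ otherwise.

Let $x$ have address $a$, and let $|a|$ be the number of ones in $a$. The bits, counters and negations contribute $|a|/b$, $|a|/(2b)$ and $3(b-|a|)/(2b)$ to $\sigma_1(x)$. Hence
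$$\sigma_1(x)=\tfrac52+\tfrac\mu2+\nu_1(a)+v(x),\qquad\sigma_g(x)=\nu_g(a)\quad(g\ge2). \tag{4}$$

Define
$$\varphi_a(\xi)=\frac1m\sum_w(-1)^{w\cdot a}\xi_w,\qquad J_a(x)=\sum_\xi\pi_\xi x_\xi\,\varphi_a(\xi),$$
and the quadratic polynomial
$$R(x)=\tau(x)v(x)+\frac\mu2\tau(x)^2+\sum_\xi\pi_\xi x_\xi\cdot\frac1m\sum_w\xi_w\Big(1+2\sum_\theta(-1)^\theta x_{(w,\theta)}\Big).$$
If $x$ has address $a$, the last bracket equals $(-1)^{w\cdot a}$, and so
$$R(x)=\tau(a)v(x)+\tfrac\mu2\tau(a)^2+J_a(x). \tag{5}$$
Expressing parity through auxiliary threshold variables is a standard device in pseudo-Boolean optimization; see [3]. The next lemma enforces Definition 10 at a cost polynomial in $b$.

**Lemma 11.** *There are a number $H$ with $1\le H=O(b^3)$ and a form $\Gamma(x)=\sum_{\alpha,\beta}\pi_\alpha\pi_\beta\Gamma_{\alpha\beta}x_\alpha x_\beta$, with $\Gamma_{\alpha\beta}=\Gamma_{\beta\alpha}\in[H,15H]$, such that the following holds. Let $x^*$ have an address, and let $x\in[0,1]^\Omega$ satisfy $\sigma_g(x)\le\sigma_g(x^*)$ for all $g$. Then some vector $\hat x$ that has an address and the same sign coordinates as $x$ satisfies*
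$$\Gamma(x)-\Gamma(x^*)\le R(\hat x)-R(x^*)-\sum_g|\sigma_g(\hat x)-\sigma_g(x^*)| .$$

**Proof.** Write a quadratic polynomial as
$$f(x)=f_0+\sum_\alpha\pi_\alpha f_\alpha x_\alpha+\sum_{\alpha,\beta}\pi_\alpha\pi_\beta f_{\alpha\beta}x_\alpha x_\beta,\qquad f_{\alpha\beta}=f_{\beta\alpha}.$$
Its *height* is the largest of the numbers $|f_\alpha|$ and $|f_{\alpha\beta}|$. A polynomial of height $h$ is $25h$-Lipschitz on $[0,1]^\Omega$ with respect to $\|\cdot\|$.

The polynomial $R$ has height $O(b)$. For its first and third terms this follows directly from the masses in the table. Its second term has height at most $\mu b^2=O(1)$ if $d\le2$, and vanishes if $d=3$.

Given $x$, round its bit coordinates to a nearest $a\in\{0,1\}^b$. Let $\hat x$ be the vector with address $a$ and the sign coordinates of $x$. Then
$$\|x-\hat x\|=(1-x_o)+e_1+e_2,$$
where $e_1$ is the contribution of the bits and $e_2$ that of the gates. Put
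$$B(x)=\frac1{2bm}\sum_w(w\cdot x)^2+\frac3{4b}\sum_i(1-x_i)+\frac12\sum_i\delta_ix_i,$$
$$\Psi(x)=2B(x)-2\sum_{\text{gates }\alpha}\pi_\alpha x_\alpha L_\alpha(x),\qquad I(x)=\frac2b\sum_ix_i(1-x_i).$$
Both $\Psi$ and $I$ have height $O(b)$, and $I(x)\ge e_1$.

The identity $\sum_{\theta=1}^u(u-\theta+\frac12)=u^2/2$ shows that $B(a)=\sum_{\text{gates}}\pi_\alpha\max(L_\alpha(a),0)$. So if the bit coordinates of $x$ equal $a$, then
$$\Psi(x)=2\sum_{\text{gates }\alpha}\pi_\alpha|L_\alpha(a)|\,|x_\alpha-\hat x_\alpha|\ge e_2 .$$
For general $x$, the Lipschitz bound gives an absolute constant $C_1$ such that
$$\Psi(x)\ge e_2-C_1be_1,\qquad R(x)\le R(\hat x)+C_1b(e_1+e_2).$$
Let $\Lambda=C_1b+1$ and $F=R-\Lambda(\Psi+\Lambda I)$. Then
$$F(x)\le R(\hat x)-e_1-e_2,$$
and $F=R$ on vectors that have an address. The polynomial $F$ does not involve $x_o$, and its height is at most some $H$ with $1\le H=O(b^3)$.

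Split $F=F_0+F_1+F_2$ into homogeneous parts and define
$$\Gamma(x)=F_2(x)+x_oF_1(x)+13Hx_o^2+2H\sigma(x)^2 .$$
All $\Gamma_{\alpha\beta}$ lie in $[H,15H]$. Since $|F_1(x)|\le12H$ and $x_o^2\le x_o$,
$$\Gamma(x)\le R(\hat x)-\|x-\hat x\|+2H\sigma(x)^2+13H-F_0,$$
with equality when $x$ has an address. As $\sigma(x^*)\ge1$,
$$2H\big(\sigma(x^*)^2-\sigma(x)^2\big)\ge\sigma(x^*)-\sigma(x)=\sum_g|\sigma_g(x)-\sigma_g(x^*)| .$$
The lemma now follows from $\|x-\hat x\|\ge\sum_g|\sigma_g(x)-\sigma_g(\hat x)|$ and the triangle inequality. $\square$

Let $x^a$ be the vector with address $a$ whose coordinate $\xi$ is $1$, $\frac12$ or $0$ according as $\varphi_a(\xi)$ is positive, zero or negative. It maximizes $J_a$ on $[0,1]^\Omega$, and $v(x^a)=0$ by symmetry.

For uniformly random $\xi$, the variable $\varphi_a(\xi)$ is an average of $m$ independent signs. Hence $J^*=J_a(x^a)=\frac\mu2\mathbb E|\varphi_a|$ does not depend on $a$. We have $\mathbb E\varphi_a^2=1/m$ and $\mathbb E\varphi_a^4\le3/m^2$, so Hölder's inequality gives $(3m)^{-1/2}\le\mathbb E|\varphi_a|\le m^{-1/2}$. By (3),
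$$\frac1{4N}\le J^*\le\frac1{2N}. \tag{6}$$

**Lemma 12.** *Let $x\in[0,1]^\Omega$ satisfy $\sigma_g(x)\le\sigma_g(x^a)$ for all $g$, and $J_a(x)\le1/(8N)$. Then $\Gamma(x)\le\Gamma(x^a)-1/(8N)$.*

**Proof.** Apply Lemma 11 with $x^*=x^a$, and let $a'$ be the address of $\hat x$. Write $p,\tau,q_g$ for the values belonging to $a$, and $p',\tau',q_g'$ for those belonging to $a'$. Put $v=v(x)\in[-\mu/2,\mu/2]$ and $D_g=\sigma_g(\hat x)-\sigma_g(x^a)$. By (5),
$$\Gamma(x)-\Gamma(x^a)\le T+J_{a'}(x)-J^*,\qquad\text{where}\quad T=\tau'v+\tfrac\mu2(\tau'^2-\tau^2)-\sum_g|D_g| .$$
By (4), $D_1=4\mu(p'-p)+\mu(\tau'-\tau)+v$.

If $p'\ne p$, then $|D_1|\ge5\mu/2$, and so $T\le-3\mu/2$. If $p'=p$, we substitute $v=D_1-\mu(\tau'-\tau)$ and obtain
$$T=\tau'D_1-|D_1|-\frac\mu2(\tau'-\tau)^2-\sum_{g\ge2}\frac{|q_g'-q_g|}{N}.$$
Since $0\le\tau'<1$, we always have $T\le0$. By (3), $T\le-1/(2N)$ whenever $a'\ne a$.

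If $a'\neq a$, the lemma follows from $J_{a'}(x)\le J^*$. If $a'=a$, it follows from (6) and the hypothesis on $J_a(x)$. $\square$

It remains to turn $\Gamma$ into a graph and to show that every small partition fails at some address.

**Proof of the lower bound in Theorem 1.** Let $n_0$ be a large integer such that all $n_0\pi_\alpha$ are even integers. Take $n_0\pi_\alpha$ vertices of type $\alpha$, so that $n\le12n_0$. Join vertices of types $\alpha$ and $\beta$ independently with probability $\Gamma_{\alpha\beta}/(15H)$. For $S\subseteq V$, let $x^S_\alpha$ be the fraction of the vertices of type $\alpha$ that lie in $S$. By Hoeffding's inequality and a union bound over the $2^n$ sets, some outcome satisfies
$$\Big|\operatorname{disp}(S)-\frac{n_0^2}{30H}\Gamma(x^S)\Big|\le2n^{3/2}\qquad\text{for all }S\subseteq V. \tag{7}$$

Consider any partition of this graph into $t\le e^{m/128}$ classes. Choose a vertex uniformly among those whose type is a sign vector. Its type $\xi$ is then uniform. Let $p_C$ be the probability that the vertex lies in the class $C$. For $p_C>0$, let $\zeta_C\in\mathbb R^m$ be the conditional mean of $\xi$ given this event. As in the usual proof of the level-one inequality [10],
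$$p_C\,e^{|\zeta_C|^2}\le\mathbb E\,e^{\zeta_C\cdot\xi}\le e^{|\zeta_C|^2/2}.$$
Therefore
$$\sum_Cp_C|\zeta_C|^2\le2\sum_Cp_C\ln(1/p_C)\le2\ln t .$$

Orthogonality of characters gives $\sum_a\varphi_a(\zeta)^2=|\zeta|^2/m$ for all $\zeta\in\mathbb R^m$. So one of the $m$ addresses $a$ satisfies $\sum_Cp_C\varphi_a(\zeta_C)^2\le2\ln t/m^2$. For this address and every union $U$ of classes, the Cauchy–Schwarz inequality and (3) give
$$J_a(x^U)=\mu\sum_{C\subseteq U}p_C\,\varphi_a(\zeta_C)\le\frac{\mu\sqrt{2\ln t}}{m}\le\frac1{8N}.$$

Take a set $S$ with $x^S=x^a$, and let $s_g=|S\cap A_g|$. The set $S$ contains the $n_0$ root vertices, which form a clique because $\Gamma_{oo}=15H$. Hence $\operatorname{opt}(s)=\Omega(n^2)$. By Lemma 12 and (7), every union $U$ that is feasible for $s$ satisfies
$$\operatorname{opt}(s)-\operatorname{disp}(U)\ge\frac{n_0^2}{240HN}-4n^{3/2}>\frac{c_0\,n^2}{N\log^3N}$$
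for an absolute constant $c_0>0$, once $n_0$ is large enough.

Given a small $\eta$, let $r$ be the largest power of two with $c_0/(N\log^3N)\ge\eta$. Then $N=\Theta\big(1/(\eta\log^3(1/\eta))\big)$, and every $\eta$-sufficient partition of our graph has more than $\exp(N^{\kappa_d}/128)$ classes. $\square$
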